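# Realization of the Generalized Channel Capacity by Shannon Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Teboulle defined a generalized capacity $C_\phi$ by replacing $t\log t$ with a convex function $\phi$. We determine when $C_\phi$ can be realized by Shannon capacities of other channels. Let $\phi$ be continuous and strictly convex on $[0,1]$, and $C^2$ on $(0,1)$. If $\phi''$ is a positive mixture of the functions $1/(1+\tau(2t-1))$, $|\tau|\le1$, then $C_\phi(Q)$ is a limit of rescaled Shannon capacities of $Q$ followed by a second channel. Otherwise, there is a channel with four outputs whose input subsets are ranked by $C_\phi$ in an order that the Shannon capacity of no finite channel reproduces. For the entropy of degree $\alpha>0$, the first case occurs exactly when $1\le\alpha\le2$. For $0<\alpha<1$, the best approximation by Shannon capacities, over all input subsets, loses a worst-case factor of order $n^{1-\alpha}/\log n$ on channels with $n$ outputs.

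Key words: Channel capacity, generalized information measure, Bregman distance, Stieltjes function, ordinal rigidity.

## 1. INTRODUCTION

Shannon's capacity [14] is both the value of a concave program and the largest rate of reliable transmission. Ben-Tal and Teboulle [2] generalized the program, using the information measure of Burbea and Rao [3]. They obtained a capacity $C_\phi$ for a class of convex functions $\phi$, and extended to it the minimax formula, Arimoto's upper bound and the formula for symmetric channels. This leaves open whether $C_\phi$ is also a transmission rate. It would be one if $C_\phi(Q)$ were, up to the unit of time, the Shannon capacity of some other channel $Q'$ driven by the same input letters. A single number can always be matched, so we ask that the match persist when the sender is confined to any subset of the letters.

Two scalar instances are classical. The capacity of the Poisson channel with dark current $s$ is a maximal Jensen gap of $(t+s)\log(t+s)$ (Kabanov [11], Davis [5]), and $t^2$ plays the same role for white Gaussian noise; see also [9]. In the negative direction, Jiao et al. [7], [8] proved that on three or more letters a data processing axiom singles out Shannon's measure among the Jensen gaps. That theorem does not settle our question, since $Q'$ may depend on $Q$ in an arbitrary way. Nor does the correspondence between Bregman distances and exponential families [1]: it realizes the distance as a relative entropy, but capacity involves mixtures, which leave the family.

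We show that the answer is governed by the condition

$$\phi''(t)=\int_{[-1,1]}\frac{m(d\tau)}{1+\tau(2t-1)},\qquad 0<t<1, \tag{1.1}$$

where $m$ is a finite positive measure. Under the regularity assumptions of section 2, if (1.1) holds, $C_\phi$ is a limit of rescaled Shannon capacities of explicit cascades. If it fails, not even the ranking of input subsets can always be reproduced, already for four outputs. The main step is a rigidity theorem: in dimension at least three, a limit of rescaled mutual informations whose maxima respect the ranking of finite sets by a Jensen gap is a multiple of that gap. This is in the spirit of uniqueness theorems for ordinal embeddings in Euclidean space [12] and of preserver theorems for Jensen divergences [15]. Here, however, the target has unrestricted dimension and only the order of the maxima is given.

Section 2 formulates the problem and describes the limits of mutual informations. The rigidity theorem is proved in section 3, and the characterization (Theorem 4.1) in section 4. Section 5 gives bounds of the correct order for the entropies of degree $\alpha$. Section 6 contains closing remarks.

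## 2. THE REALIZATION PROBLEM

All channels have finite alphabets. A channel with input alphabet $X$ and $n$ outputs is a matrix $Q=\{Q_{kj}\}$ whose columns $Q_j$, $j\in X$, lie in the simplex $\mathbf P_n$. For nonempty $A\subset X$, $Q_A$ denotes the channel with inputs restricted to $A$. For any set $\Omega$, $\mathbf P(\Omega)$ denotes the finitely supported probability measures on $\Omega$.

For a convex function $F$, a finite nonempty set $A$ in its domain, and $p\in\mathbf P(A)$ with mean $\bar x$, put

$$I_F(p)=\sum_xp_xF(x)-F(\bar x),\qquad C_F(A)=\max_{p\in\mathbf P(A)}I_F(p).$$

The Bregman distance $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ satisfies

$$\sum_xp_xD(x,y)=I_F(p)+D(\bar x,y). \tag{2.1}$$

Throughout, $\phi$ is continuous and strictly convex on $[0,1]$, and $C^2$ on $(0,1)$. Applying these definitions to $F(x)=\sum_k\phi(x_k)$ and to the columns of $Q$ gives the information $I_\phi(p,Q)$ and the capacity $C_\phi(Q)$ of [2]. The main examples are

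$$\phi_\alpha(t)=\frac{t-t^\alpha}{1-\alpha}\quad(\alpha>0,\ \alpha\ne1),\qquad\phi_1(t)=t\log t .$$

For $\phi_1$ we write $I(p,Q)$ and $C(Q)$.

We say that a channel $Q'$ with the same inputs as $Q$, and any number of outputs, *reproduces the ranking* of $Q$ if

$$C_\phi(Q_A)<C_\phi(Q_B)\ \Longrightarrow\ C(Q'_A)<C(Q'_B).$$

The *distortion* $\Delta_\phi(n)$, $n\ge2$, is the infimum of the numbers $K$ such that every $Q$ with $n$ outputs admits $Q'$ and $\lambda>0$ with

$$C_\phi(Q_A)\le\lambda C(Q'_A)\le K\,C_\phi(Q_A)\quad\text{for all }A. \tag{2.2}$$

It is nondecreasing in $n$, since unused outputs may be added. One can think of $\lambda$ as the number of uses of $Q'$ per unit time.

For finite $X$, let $\mathcal S(X)$ be the uniform closure of the functions $\lambda I(\cdot,Q')$ on $\mathbf P(X)$. Deleting or repeating input letters preserves this class. Put

$$\psi(r)=r\log r-r+1,\qquad \Theta_\tau(z)=\tau^{-2}\psi(1+\tau z),\qquad\Theta_0(z)=z^2/2 .$$

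Then $\Theta$ is jointly continuous on $\{1+\tau z\ge0\}$, and $\Theta_\tau''(z)=1/(1+\tau z)$. Let

$$\Xi=\Big\{\xi\in\mathbb R^X:\ \sum_j\xi_j=0,\ \min_j\xi_j=-1\Big\}.$$

The next lemma is a form of Le Cam's decomposition of limit experiments into Gaussian and Poisson parts [13].

**Lemma 2.1.** Bounded subsets of $\mathcal S(X)$ are relatively compact in the uniform norm. Each $J\in\mathcal S(X)$ has the form

$$J(p)=\int\Big[\sum_jp_j\Theta_\tau(\xi_j)-\Theta_\tau(\langle p,\xi\rangle)\Big]\,d\mu(\tau,\xi) \tag{2.3}$$

for a finite positive measure $\mu$ on $[0,1]\times\Xi$.

**Proof.** A constant row of $Q'$ contributes nothing to $I(p,Q')$. Any other row can be written as $q(1+\tau\xi)$ with $q>0$, $0<\tau\le1$ and $\xi\in\Xi$. It contributes $q\tau^2$ times the bracket. Hence $\lambda I(\cdot,Q')$ has the form (2.3).

The bracket is continuous on the compact set $\mathbf P(X)\times[0,1]\times\Xi$, and it is positive when $p$ is uniform. So the mass of $\mu$ is at most a constant times $\max J$, and weak convergence of measures implies uniform convergence in (2.3). Both assertions follow from weak compactness. □

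In particular, $J$ is concave and nonnegative, and it vanishes at point masses. A vector $\nu$ with zero sum is called *flat* if $s\mapsto J(p+s\nu)$ is affine on some nondegenerate interval, for some $p$.

**Lemma 2.2.** Let $J\in\mathcal S(X)$.

(a) The flat vectors form a linear space. On it there is a linear functional, the *slope*, such that $J(p+\nu)=J(p)+\operatorname{slope}(\nu)$ whenever $p,\,p+\nu\in\mathbf P(X)$.

(b) Suppose that $g(s,t)=J(p+s\nu+t\nu')$ is defined near $(0,0)$. Then $g$ is smooth there. If $g_{tt}(0,0)=0$, then $\nu'$ is flat. If $g_{tt}(s,0)=-\gamma g_s(s,0)$ for all small $s$, with a constant $\gamma>0$, then $\nu$ is flat.

**Proof.** In the setting of (b), put $b=1+\tau\langle p,\xi\rangle$. We have $|\langle\nu,\xi\rangle|\le\text{const}\cdot b$, and likewise for $\nu'$. For $\tau\le\frac12$ this holds because $b\ge\frac12$. For $\tau\ge\frac12$ it holds because $b\pm\varepsilon\tau\langle\nu,\xi\rangle\ge0$ for a fixed $\varepsilon>0$. We may therefore differentiate (2.3) under the integral any number of times. Integrating over $\{b>0\}$,

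$$-g_{ss}(s,0)=\int\frac{\langle\nu,\xi\rangle^2\,d\mu}{b+s\tau\langle\nu,\xi\rangle},\qquad -g_{tt}(s,0)=\int\frac{\langle\nu',\xi\rangle^2\,d\mu}{b+s\tau\langle\nu,\xi\rangle}. \tag{2.4}$$

If the second derivative along $\nu$ vanishes at one point, then $\langle\nu,\xi\rangle=0$ almost everywhere. In that case (2.3) gives $J(p+\nu)-J(p)=\int\sum_j\nu_j\Theta_\tau(\xi_j)\,d\mu$ for all admissible $p$. This proves (a) and the first implication in (b).

For the second implication, let $k(s)=g_s(s,0)$, and let $\theta=\tau\langle\nu,\xi\rangle/b$, a bounded function. By (2.4) and the hypothesis,

$$k(s)=\int\frac{d\mu_1}{1+s\theta},\qquad k'(s)=-\int\frac{d\mu_2}{1+s\theta},$$

where $\mu_1,\mu_2$ are finite positive measures and $d\mu_2=\langle\nu,\xi\rangle^2b^{-1}d\mu$. Both formulas continue analytically along the imaginary axis, and there they give

$$\operatorname{Im}k(i\sigma)=-\int\frac{\sigma\theta\,d\mu_1}{1+\sigma^2\theta^2},\qquad\frac{d}{d\sigma}\operatorname{Im}k(i\sigma)=-\int\frac{d\mu_2}{1+\sigma^2\theta^2}.$$

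Thus $\operatorname{Im}k(i\sigma)$ is nonincreasing and vanishes at $\sigma=0$. By dominated convergence it tends to $0$ as $\sigma\to\infty$. Hence $\mu_2=0$, and $\nu$ is flat. □

For an arbitrary set $\Omega$, let $\mathcal S(\Omega)$ consist of the functions on $\mathbf P(\Omega)$ whose restrictions belong to $\mathcal S(X)$ for all finite $X\subset\Omega$. Fix such a $J$. By Lemma 2.2(a), flatness and slope do not depend on the finite set in which they are computed.

Let $V$ be the space of finitely supported signed measures on $\Omega$, modulo the flat vectors of slope zero. Let $\eta(x)\in V$ be the class of $\delta_x$. Total mass, flatness and slope descend to $V$, and $J$ descends to $\operatorname{conv}\eta(\Omega)$. Put $c(A)=\max_{\mathbf P(A)}J$. Note that $c(\{x,x'\})=0$ if and only if $\eta(x)=\eta(x')$.

**Lemma 2.3.** (a) For finite $A$, $J$ has exactly one maximizer on $\operatorname{conv}\eta(A)$.

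(b) If $c$ is positive on all three pairs from $\{x_1,x_2,x_3\}$, then $c(\{x_1,x_2\})$, $c(\{x_1,x_3\})$ and $c(\{x_1,x_2,x_3\})$ are not all equal.

**Proof.** (a) By concavity, the difference of two maximizers is flat with slope zero.

(b) Otherwise the three sets have a common maximizer, different from $\eta(x_1)$. The three distinct points $\eta(x_i)$ are then collinear. The concave nonnegative function $J$ vanishes at the middle one, and hence on the whole segment. So $c$ vanishes on a pair, a contradiction. □

## 3. THE RANKING DETERMINES THE INFORMATION MEASURE

**Theorem 3.1.** Let $F$ be strictly convex and $C^2$ on an open convex set $\Omega\subset\mathbb R^d$, $d\ge3$. Suppose that $J\in\mathcal S(\Omega)$ is not identically zero and that, for finite $A,B\subset\Omega$,

$$C_F(A)<C_F(B)\ \Longrightarrow\ c(A)\le c(B). \tag{3.1}$$

Then $J=\lambda I_F$ for some $\lambda>0$.

We first show that $\eta$ is locally a projective function of $(x,F(x))$. This part resembles the classical treatment of circle preserving maps [4]. Lemma 2.2(b) then forces the projective function to be affine.

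**Proof.** *Step 1: $c=h\circ C_F$ for a nondecreasing function $h$.*

If $c$ vanished on a pair of distinct points, (3.1) would make $\eta$ locally constant. Then $\eta$ would be constant and $J=0$. So $c$ is positive on all pairs.

Let $c_0=\inf\{c(A):|A|\ge2\}$. By (3.1), $c(A_N)\to c_0$ whenever $|A_N|\ge2$ and $C_F(A_N)\to0$. Apply Lemma 2.1 to triples shrinking to a point. We obtain a member of $\mathcal S(\{1,2,3\})$ whose maximum is $c_0$ on each edge and on the triangle. Lemma 2.3(b) gives $c_0=0$.

Now let $C_F(A)=C_F(B)>0$. Let $A_N$ be the image of $A$ under the homothety of ratio $1-1/N$ about its average. Strict convexity gives $C_F(A_N)<C_F(A)$, so $c(A_N)\le c(B)$. The numbers $c(A\cup A_N)$ are bounded, by comparison with a slight dilation of $A$.

Regard the restrictions of $J$ to $A\cup A_N$ as functions on two labelled copies of $A$, and pass to a convergent subsequence. Since $c_0=0$, each label and its copy have the same $\eta$ in the limit. Hence $c(A_N)\to c(A)$ along the subsequence, and $c(A)\le c(B)$. By symmetry $c(A)=c(B)$.

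*Step 2: circles and spheres.*

Until the last paragraph we work in a three-dimensional affine subspace that meets $\Omega$, identified with $\mathbb R^3$. Let $\ell$ be affine. Suppose that $\{F\le\ell\}$ is a compact subset of $\Omega$ and that the *inside* $\{F<\ell\}$ is nonempty. We then call $S=\{F=\ell\}$ a *sphere*. The same construction within a plane gives a *circle*.

The *center* $y$ is the minimizer of $F-\ell$, and the *radius* is $r=\ell(y)-F(y)$. Thus $F-\ell=D(\cdot,y)-r$. Each ray from $y$ (within the plane, for a circle) meets $S$ once, and no line meets $S$ three times. Every point is the center of all spheres of sufficiently small radius. A small perturbation of $\ell$ again gives a sphere, because $F-\ell$ has a positive minimum on the boundary of a compact convex neighborhood of $\{F\le\ell\}$.

Let $S$ be a circle or a sphere. By (2.1), every finite $A\subset S$ has $C_F(A)\le r$, with equality exactly when $y\in\operatorname{conv}A$.

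Moreover $h(r')<h(r)$ for $0\le r'<r$. Indeed, take $x_1,x_2\in S$ on opposite rays. Take $x_3\in S$ different from $x_2$, but so close to it that $C_F(\{x_1,x_3\})>r'$. Then $h(r')=h(r)$ would contradict Lemma 2.3(b).

All finite $A\subset S$ with $y\in\operatorname{conv}A$ have the same maximizer $R_S\in V$, by Lemma 2.3(a) applied to their pairwise unions. We have $J(R_S)=h(r)$, whereas $c(A)<h(r)$ for all other finite $A\subset S$. Writing $v(x)=\eta(x)-R_S$, we conclude that

$$0\in\operatorname{conv}v(A)\iff0\in\operatorname{conv}(A-y). \tag{3.2}$$

In particular $v(x)\ne0$, and opposite points have negatively proportional vectors $v$. The coefficients of a linear relation can be made nonnegative by replacing points with their opposites. So (3.2) shows that vectors $v(x_i)$ are linearly dependent exactly when the vectors $x_i-y$ are. It follows that *$\eta$ maps each circle into an affine plane*.

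*Step 3: $\eta$ is projective on each sphere.*

We use the fundamental theorem of projective geometry in the following form [6]. A map from the one-dimensional subspaces of $\mathbb R^3$ to those of a real vector space, which preserves linear dependence and independence, is induced by an injective linear map. For a sphere $S$ it gives an injective linear $M:\mathbb R^3\to V$ with

$$M(x-y)=w(x)v(x),\qquad w(x)\neq0,\quad x\in S.$$

Applying (3.2) to triangles with $y$ in their relative interior shows that $w$ has constant sign. We take $w>0$.

We claim that $w$ is the restriction of an affine function. Let $\Pi$ be a plane that meets the inside of $S$ and avoids $y$. Then $S\cap\Pi$ is a circle, so the vectors $(x-y)/w(x)$, $x\in S\cap\Pi$, lie in an affine plane. They span $\mathbb R^3$ linearly, so this plane has an equation $\langle b,\cdot\rangle=1$. Hence $w(x)=\langle b,x-y\rangle$ on $S\cap\Pi$.

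Take two such planes $\Pi_1,\Pi_2$ whose common line meets the inside of $S$. The corresponding affine functions agree at two points of that line. Hence a single affine function $a$ on $\mathbb R^3$ equals $w$ on both circles. Through any other $x\in S$ there is a plane $\Pi$ that avoids $y$ and meets $\Pi_1\cap\Pi_2$ in exactly one point, lying inside $S$. The lines $\Pi\cap\Pi_1$ and $\Pi\cap\Pi_2$ meet $S$ in four points, which span $\Pi$ affinely. Since $w=a$ at these points, $w(x)=a(x)$. This proves the claim.

We have $a(y)>0$, and we rescale $M$ so that $a(y)=1$. Put $\hat x=(1,x,F(x))\in\mathbb R^5$. Let $E_S$ be the hyperplane spanned by the vectors $(1,x,\ell(x))$, and define a linear map $L_S:E_S\to V$ by

$$L_S(1,x,\ell(x))=a(x)R_S+M(x-y).$$

It is injective, since $R_S$ has mass one and the range of $M$ has mass zero. Furthermore,

$$L_S\hat x=w(x)\eta(x)\quad(x\in S),\qquad L_S(1,y,\ell(y))=R_S. \tag{3.3}$$

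*Step 4: nearby spheres share one projective map.*

Say that two spheres $S,S'$ *cross* if $\{\ell=\ell'\}$ is a plane meeting their insides. In that case take four points on the circle $S\cap S'$. Any three of the corresponding vectors $\hat x$ form a basis of $E_S\cap E_{S'}$. By (3.3), $L_S$ and $L_{S'}$ are therefore proportional on this space.

Fix a sphere $S_0$ with data $\ell_0,y_0,r_0$. For $i=1,2$ and small $\varepsilon>0$, let $S_i$ be given by $\ell_i(x)=\ell_0(x)+\varepsilon(x-y_0)_i$. These three spheres cross pairwise. After rescaling, $L_{S_1}$ and $L_{S_2}$ are restrictions of a single linear map $L:\mathbb R^5\to V$.

For $(y,u)$ in a small neighborhood $\mathcal U$ of $(y_0,\ell_0(y_0))$, let $S$ be the sphere with center $y$ and radius $u-F(y)$. It crosses $S_1$ and $S_2$, and the spaces $E_S\cap E_{S_1}$ and $E_S\cap E_{S_2}$ are distinct. On each of them $L_S$ is a multiple of $L$. They span $E_S$ and intersect in dimension two, so $L_S$ is a multiple of $L$ on all of $E_S$.

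Let $\omega(y,u)$ be the mass of $L(1,y,u)$. This is an affine function. Writing $R(y,u)$ for $R_S$, we get from (3.3)

$$R(y,u)=\frac{L(1,y,u)}{\omega(y,u)},\qquad J(R(y,u))=h(u-F(y))\qquad\text{on }\mathcal U. \tag{3.4}$$

*Step 5: $\omega$ is constant and $h$ is affine near $r_0$.*

Let $\zeta=L(0,0,1)$, and let $\beta$ be its mass. Fix $(y,u)\in\mathcal U$, and put $R=R(y,u)$ and $r=u-F(y)$. Scale $L$ so that $\omega(y,u)=1$. Choose $z\ne0$ in $\mathbb R^3$ such that $\nu'=L(0,z,\langle\nabla F(y),z\rangle)$ has mass zero, and put $\nu=\zeta-\beta R$. For small $s,t$, (3.4) gives

$$R+s\nu+t\nu'=R\Big(y+\frac{tz}{1-\beta s},\ u+\frac{s+t\langle\nabla F(y),z\rangle}{1-\beta s}\Big),$$

and therefore

$$g(s,t):=J(R+s\nu+t\nu')=h\Big(r+\frac{s}{1-\beta s}-D\Big(y+\frac{tz}{1-\beta s},\,y\Big)\Big). \tag{3.5}$$

Lemma 2.2(b) applies to $g$. To see this, take a small triangle around $(0,0)$, lift the images of its vertices to $\mathbf P(\Omega)$, and interpolate affinely. Taking $t=0$ shows that $h$ is smooth near $r$. Differentiating (3.5), we find

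$$g_{tt}(s,0)=-\gamma\,g_s(s,0),\qquad\gamma=\langle\nabla^2F(y)z,z\rangle\ge0 .$$

By Step 2, $g(0,\cdot)$ has a strict maximum at $0$, so $\nu'$ is not flat. Lemma 2.2(b) now gives, first, that $\gamma>0$ and, second, that $\nu$ is flat.

Thus $\zeta-\beta R(y,u)$ is flat for every $(y,u)\in\mathcal U$. This statement does not depend on the scaling of $L$. If $\beta\ne0$, all differences of the points $R(y,u)$ would be flat, and so would $\nu'$. Hence $\beta=0$, the vector $\zeta$ is flat, and $\omega$ depends only on $y$. By (3.4),

$$h'(u-F(y))=\operatorname{slope}(\zeta)/\omega(y).$$

The variables $y$ and $u-F(y)$ vary independently, and $h$ is strictly increasing near $r_0$. So $\omega$ is constant, and $h'$ is a positive constant near $r_0$.

The radii of spheres form an interval with left endpoint $0$. Hence $h'$ has a single value $\lambda>0$ on this interval, and $\lambda$ is the same for every three-dimensional subspace. Normalize $\omega=1$. Then $\operatorname{slope}(\zeta)=\lambda$, and by (3.3), $\eta(x)=L\hat x$ on all spheres near $S_0$.

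*Step 6: conclusion.*

Every point lies on some sphere $S_0$, and the nearby concentric spheres cover a neighborhood of that point. For $x,x'$ in a convex such neighborhood and $0<\theta<1$, the measure

$$\nu=\theta\delta_x+(1-\theta)\delta_{x'}-\delta_{\theta x+(1-\theta)x'} \tag{3.6}$$

therefore has class $(\int F\,d\nu)\,\zeta$. So $\nu$ is flat with slope $\lambda\int F\,d\nu$.

The measures with this property form a linear space. Every segment in $\Omega$ lies in a three-dimensional affine subspace. On a fine subdivision of the segment, the measures (3.6) carried by three consecutive points span all measures with zero mass and zero first moment. So the property holds for every measure (3.6). By merging atoms one at a time, it holds for $p-\delta_{\bar x}$ for every $p\in\mathbf P(\Omega)$. Since $J(\delta_{\bar x})=0$, this says that $J(p)=\lambda I_F(p)$. □

## 4. CHARACTERIZATION OF THE REALIZABLE CAPACITIES

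**Theorem 4.1.** Let $\phi$ be continuous and strictly convex on $[0,1]$, and $C^2$ on $(0,1)$. The following are equivalent.

(a) $\phi''$ has the form (1.1).

(b) For each $n\ge2$ there are channels $W_N$ with $n$ inputs and numbers $\lambda_N>0$ such that $\lambda_NI(p,W_NQ)\to I_\phi(p,Q)$, uniformly over all $p$ and all $Q$ with $n$ outputs.

(c) $\Delta_\phi(n)=1$ for all $n\ge2$.

(d) $\Delta_\phi(4)=1$.

(e) The ranking of every channel with four outputs is reproduced by some channel.

**Proof.** (a)⇒(b). Up to an affine term, which does not affect $I_\phi$,

$$\phi(t)=\tfrac14\int\Theta_\tau(2t-1)\,m(d\tau).$$

Let $m_N\to m$ weakly, where each $m_N$ is nonzero, finitely supported in $[-1,1]$, and has no atom at $0$. The corresponding functions $\phi^{(N)}$ converge uniformly on $[0,1]$. Let $W_N$ send the letter $k$ to the output $(i,\tau)$, where $1\le i\le n$ and $\tau\in\operatorname{supp}m_N$, with probability

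$$\frac{m_N(\tau)}{4\tau^2\lambda_N}\big(1+\tau(2\delta_{ik}-1)\big),\qquad\lambda_N=\sum_\tau\frac{m_N(\tau)}{4\tau^2}\big(n-(n-2)\tau\big).$$

The entries of $W_NQ$ are obtained by replacing $\delta_{ik}$ with $Q_{ij}$. The Jensen gap of $t\log t$ is homogeneous of degree one, so $\lambda_NI(p,W_NQ)=I_{\phi^{(N)}}(p,Q)$. This gives (b).

(b)⇒(c)⇒(d)⇒(e). A channel has finitely many input subsets. If $C_\phi(Q_A)=0$, the columns of $Q_A$ coincide, and $C(W_NQ_A)=0$ as well. So (b) gives (2.2) for every $K>1$. When $K$ is close enough to $1$, (2.2) preserves all strict inequalities.

(e)⇒(a). Let $\Omega$ be the relative interior of $\mathbf P_4$, and let $Z=\{e_1,\dots,e_4\}$ be the set of vertices. We have

$$I_F(p)\le F(e_1)-F(\bar x)\le F(e_1)-F(\tfrac14,\dots,\tfrac14)=C_F(Z),$$

with equality throughout only when $p$ is uniform on $Z$. So $C_F(Y)<C_F(Z)$ for every finite $Y\not\supset Z$.

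For each finite $X$ with $Z\subset X\subset\mathbf P_4$, let $Q'$ reproduce the ranking of the channel whose columns are the points of $X$. Put $J_X=I(\cdot,Q')/C(Q'_Z)$. Then $J_X\le1$ on $\mathbf P(Z)$ and on $\mathbf P(X\cap\Omega)$. Order the sets $X$ by inclusion. By Lemma 2.1 and Tychonoff's theorem, a subnet converges uniformly on $\mathbf P(Z)$ and on $\mathbf P(Y)$ for every finite $Y\subset\Omega$. The resulting $J\in\mathcal S(\Omega)$ satisfies (3.1).

The limit on $\mathbf P(Z)$ has maximum $1$. By Lemma 2.2(a), it cannot vanish on every edge. A set $B\subset\Omega$ close to $Z$ has $C_F(B)>C_F(\{e_i,e_j\})$ for all $i,j$, and therefore $c(B)>0$. Theorem 3.1 now shows that $I_F\in\mathcal S(\Omega)$.

Fix $0<\varepsilon<\frac14$ and put $f(t)=\phi(\varepsilon+(1-4\varepsilon)t)$. Formula (2.3) for the four points $\varepsilon\mathbf 1+(1-4\varepsilon)e_k$ gives

$$\sum_{k=1}^4f(p_k)=\text{affine function of }p+\int\Theta_\tau(\langle p,\xi\rangle)\,d\mu. \tag{4.1}$$

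The mixed derivative of the left side in the directions $e_1-e_2$ and $e_3-e_4$ is zero. Differentiating the right side twice in each of these directions, at an interior point, we get

$$\int\frac{\tau^2(\xi_1-\xi_2)^2(\xi_3-\xi_4)^2}{(1+\tau\langle p,\xi\rangle)^3}\,d\mu=0 .$$

The same holds for the other pairings of the indices. Hence, for almost every $(\tau,\xi)$ with $\tau>0$, three coordinates of $\xi$ coincide.

For such $\xi$, the quantity $1+\tau\langle p,\xi\rangle$ is a nonnegative affine function of a single coordinate $t=p_k\in[0,1]$. It is thus a positive multiple of $1+\tau'(2t-1)$ with $|\tau'|\le1$. The second derivative of the integrand with respect to $t$ is a positive multiple of the reciprocal of this function.

Now average (4.1) over all permutations of the coordinates. The part with $\tau=0$ becomes $\gamma\sum_kp_k^2$ plus a constant, with $\gamma\ge0$. We obtain

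$$\sum_kf(p_k)=\text{const}+\sum_k\tilde f(p_k),$$

where $\tilde f''$ has the form (1.1). Differentiating twice along $e_1-e_2$ shows that $q=f''-\tilde f''$ satisfies $q(s)+q(t)=0$ whenever $s,t>0$ and $s+t<1$. So $q$ vanishes on $(0,\frac12)$, and then on $(0,1)$.

Thus $f''$ has the form (1.1), with a measure of mass $f''(\frac12)$. As $\varepsilon\to0$, these masses stay bounded and $f''\to\phi''$ pointwise. A weak limit point of the measures represents $\phi''$. □

When $m$ has finite support and no atom at $0$, no limit is needed in (b). Then $C_\phi(Q)$ is exactly the largest reliable rate, per unit time, of a fixed cascade $WQ$ used $\lambda$ times per unit time.

**Example 4.1.** By the Cauchy–Schwarz inequality, (1.1) implies $\phi''\phi^{(4)}\ge2(\phi''')^2$, which says that $1/\phi''$ is concave. Since $\phi_\alpha''=\alpha t^{\alpha-2}$, this forces $1\le\alpha\le2$. Conversely, $\alpha=1$ and $\alpha=2$ correspond to $m=2\delta_1$ and $m=2\delta_0$. For $1<\alpha<2$ we have the classical formula

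$$t^{\alpha-2}=\frac{\sin\pi(\alpha-1)}{\pi}\int_0^\infty\frac{s^{\alpha-2}}{t+s}\,ds,$$

which takes the form (1.1) under $\tau=1/(2s+1)$. So $\phi_\alpha$ satisfies the conditions of Theorem 4.1 exactly when $1\le\alpha\le2$.

In the range $0<\alpha\le1$ treated in [2], only Shannon's case qualifies. This is so even though, for $0<\alpha<1$, the Bregman distance is the relative entropy of a Tweedie exponential family [1], [10].

**Example 4.2.** Concavity of $1/\phi''$ is the condition of Burbea and Rao [3] for joint convexity of the Jensen difference. It does not imply (1.1). For $\phi''(t)=1/(1-e^{-t})$ the reciprocal is concave. However, $\phi''$ has a pole at $2\pi i$, whereas (1.1) is analytic off the real axis.

## 5. BOUNDS FOR THE DISTORTION

Write $C_\alpha$ and $\Delta_\alpha$ for the quantities belonging to $\phi_\alpha$. The constants implied by $\lesssim$ and $\asymp$ depend only on $\alpha$.

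**Theorem 5.1.**

(a) For $0<\alpha<1$ and $n\ge2$, $\ \Delta_\alpha(n)\asymp n^{1-\alpha}/\log n$.

(b) For $1\le\alpha\le2$ and $n\ge2$, $\ \Delta_\alpha(n)=1$.

(c) For $\alpha>2$ and $n\ge4$, $\ 1<\Delta_\alpha(4)\le\Delta_\alpha(n)\lesssim1$.

**Proof.** Part (b) and the strict inequality in (c) follow from Theorem 4.1 and Example 4.1.

*The lower bound in (a).* Let $H^2(x,x')=\sum_k(\sqrt{x_k}-\sqrt{x'_k})^2$, and note that $\psi(r)\asymp(\sqrt r-1)^2\log(2+r)$. Let $Q'$ have $n$ inputs and average column $\bar q$. Since $Q'_j\le n\bar q$, (2.1) and the convexity of $H^2$ give

$$C(Q')\le\max_j\sum_k\bar q_k\,\psi(Q'_{kj}/\bar q_k)\lesssim\log n\,\max_jH^2(Q'_j,\bar q)\le\log n\,\max_{i,j}H^2(Q'_j,Q'_i).$$

Using the uniform input on $\{i,j\}$, the same estimate for $\psi$ and the triangle inequality for $H$, we also get $H^2(Q'_i,Q'_j)\lesssim C(Q'_{\{i,j\}})$.

Let $Q$ be the noiseless channel on $n$ letters, for which $C_\alpha(Q_A)=(|A|^{1-\alpha}-1)/(1-\alpha)$. Applying (2.2) to the full alphabet and to the pairs gives $n^{1-\alpha}\lesssim K\log n$.

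*The upper bounds.* Define $C_\alpha(U)$ for any nonnegative matrix $U$ by the same formula as for channels. Let $d_\alpha$ be the scalar Bregman distance of $\phi_\alpha$. As in [2, Corollary 3.1],

$$C_\alpha(U)=\inf_{y\in(0,\infty)^n}\max_j\sum_kd_\alpha(U_{kj},y_k). \tag{5.1}$$

This follows from (2.1) and the minimax theorem, since $d_\alpha(x,y)$ is convex in the variable $\phi_\alpha'(y)$. We have $d_1(x,y)=y\psi(x/y)$ and $d_2(x,y)=(x-y)^2$. For $\alpha\ne1$,

$$d_\alpha(x,y)=y^\alpha\chi(x^\alpha/y^\alpha),\qquad\chi(r)=\frac{\alpha r^{1/\alpha}-r+1-\alpha}{1-\alpha}.$$

If the entries of $U$ lie in $[0,1]$, then each of the families $C_1(U_A)$ and $C_2(U_A)$ is matched by Shannon capacities, within any factor $K>1$:

- For $C_1$, take $Q'_{kj}=\varepsilon U_{kj}$, with one extra output carrying the remaining mass. That output contributes $O(\varepsilon^2)$, so $\varepsilon^{-1}C(Q'_A)\to C_1(U_A)$ as $\varepsilon\to0$.
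- For $C_2$, take $2n$ outputs with probabilities $(1\pm\varepsilon U_{kj})/(2n)$. Then $2n\varepsilon^{-2}C(Q'_A)\to C_2(U_A)$.

For $\alpha>2$, comparison at $0$, $1$ and $\infty$ gives $\chi(r)\asymp(\sqrt r-1)^2$. By (5.1), $C_\alpha(Q_A)\asymp C_2(U_A)$ with $U_{kj}=Q_{kj}^{\alpha/2}$. This completes (c).

For $0<\alpha<1$, take $U_{kj}=Q_{kj}^\alpha$. It remains to prove that

$$C_1(U_A)\lesssim C_\alpha(Q_A)\lesssim\frac{n^{1-\alpha}}{\log n}\,C_1(U_A). \tag{5.2}$$

In this range,

$$\chi(r)\asymp\psi(r)\,\frac{(1+r)^{1/\alpha-1}}{\log(2+r)}. \tag{5.3}$$

In particular $\psi\lesssim\chi$, and (5.1) gives the first inequality in (5.2).

For the second, let $\rho>C_1(U_A)$. Choose $v\in(0,\infty)^n$ such that $\sum_kd_1(u_k,v_k)\le\rho$ for every column $u$ of $U_A$. Put

$$\delta=\frac{\rho}{n^\alpha\log n},\qquad v'_k=\max(v_k,\delta),\qquad r_k=u_k/v'_k .$$

If both $u_k$ and $v_k$ are less than $\delta$, then $v'_k\chi(r_k)\le\delta\chi(0)=\delta$. Otherwise $v'_k$ lies between $v_k$ and $u_k$, so

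$$v'_k\psi(r_k)\le d_1(u_k,v_k)\le\rho .$$

In that case $\psi(r_k)\le n^\alpha\log n$, and hence $r_k\lesssim n^\alpha$. By (5.3), $v'_k\chi(r_k)\lesssim(n^{1-\alpha}/\log n)\,d_1(u_k,v_k)$. Summing over $k$,

$$\sum_kv'_k\chi(r_k)\lesssim n\delta+\frac{n^{1-\alpha}}{\log n}\,\rho=\frac{2n^{1-\alpha}}{\log n}\,\rho .$$

Taking $y_k=(v'_k)^{1/\alpha}$ in (5.1), and letting $\rho$ decrease to $C_1(U_A)$, proves (5.2). □

## 6. CONCLUSIONS AND EXTENSIONS

For the functions $\phi$ considered here, condition (1.1) decides whether the generalized capacity is realized by Shannon capacities. When it holds, a second channel placed after $Q$ suffices in the limit. When it fails, no choice of $Q'$ and no strictly increasing change of scale works for all $Q$. For $\phi_\alpha$ with $\alpha<1$, the discrepancy grows polynomially with the output alphabet.

Theorem 3.1 does not require $F$ to be separable, so it applies equally to other strictly convex $C^2$ information measures in dimension at least three. Two matters are not settled here. We have not characterized realizability when only channels with two or three outputs are considered. Also, the channel whose ranking cannot be reproduced is obtained by compactness, and the proof gives no bound on its number of inputs.
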